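# Exact Resilience of $b$-Matching Anonymity to Sustained Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

In $b$-matching anonymity, the true assignment of $n$ people to records is hidden in a $\delta$-regular bipartite graph. We determine how much anonymity is lost, in the worst case, when an adversary learns $c$ true pairs. For every monotone measure of risk, the average risk is at most that of a single $K_{\delta,\delta}$ with $c(\delta-1)$ edges deleted in the worst way, and this bound is best possible. Solving the resulting finite problem gives the exact worst-case fraction of people left with at most $k$ candidate records, for all $\delta$, $c$ and $k$. In particular, for every $\phi>0$, all but $cn/\phi$ of the remaining people are $(\delta-c-\phi)$-anonymous. The previous bound was at least of order $c^2\delta n/\phi^2$ and required $c<\sqrt{\delta/2}$. We also lower the adversary's success probability from $O(c^2/\delta)$ to the optimal order $c/\delta$, and prove a sharp guarantee for asymmetric graphs with personal anonymity levels.

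## 1 Introduction

A $k$-anonymous release [9] hides each person in a group of identical records. Less information has to be suppressed if one asks only that each person be linkable to many records [4, 11, 2]. Choromanski, Jebara and Tang [1] developed this relaxation using $b$-matchings, which let people choose their own anonymity levels. They also studied *sustained attacks*, in which some true pairs are already known. If the compatibility graph is symmetric, $c$ known pairs cost each person at most $c$ candidates. If it is not, deductions can propagate through the whole population.

The main privacy theorem of [1], their theorem 4.1, limits this propagation in $\delta$-regular graphs. It says that all but $\eta$ of the $n'=n-c$ remaining people keep $\delta-c-\phi$ candidates, provided $c\sqrt{2\delta+1/4}<\phi<\delta$. Their expression for $\eta$ is at least $c^2\delta n'/\phi^2$ whenever its denominator is positive. We know of no later improvement. This article replaces that estimate by the exact answer, with no restriction on the parameters.

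The closest combinatorial result is the feedback arc set bound of Huang, Ma, Shapira, Sudakov and Yuster [5]. In our language, it gives the number of edges an adversary must rule out to identify *everyone*. Our results cover every smaller budget and every level of partial identification, and two of our proofs use their idea of summing arc lengths. Infeld [6] studies a different measure of anonymity, the total number of perfect matchings.

§ 2 sets up the attack model, § 3 states the guarantees and § 4 evaluates them numerically. The proofs and the extremal graphs are in the Supplement.

## 2 Sustained attacks and excluded edges

Let $G(A,B)$ be a simple bipartite graph on usernames $A=\{a_1,\dots,a_n\}$ and keys $B=\{b_1,\dots,b_n\}$. It contains the true matching $M=\{(a_v,b_v)\}$. We identify people with the indices $v\in V=\{1,\dots,n\}$, and take $\delta\ge2$ throughout.

**Definition 2.1** *The graph $G$ is degree-balanced if, for every $v$, the vertices $a_v$ and $b_v$ have the same degree $\delta_v$.*

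Regular graphs are degree-balanced. So are the graphs returned by both algorithms of [1], for any choice of personal anonymity levels.

**Definition 2.2** *Let $R\subseteq E(G)\setminus M$ be a set of edges that the adversary has excluded. A key $b_u$ is a candidate for $v$ if some perfect matching of $G-R$ uses $(a_v,b_u)$. The anonymity $\alpha(v)$ is the number of candidates for $v$, and $v$ is $k$-anonymous if $\alpha(v)\ge k$.*

This includes the model of [1]. If the adversary knows $C\subseteq M$, with $|C|=c<n$, let $R_C$ consist of all other edges at the usernames covered by $C$. The perfect matchings of $G-R_C$ are exactly those of $G$ that contain $C$. In a $\delta$-regular graph,
$$|R_C|=c(\delta-1).$$
Failed guesses are covered too, since each adds one edge to $R$.

A person covered by $C$ has $\alpha(v)=1$, the least possible value. So for nonincreasing $f$, an upper bound on the average of $f(\alpha(v))$ over all people also holds for the average over the $n'$ people not covered by $C$. We use this without further comment.

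## 3 Privacy guarantees

### 3.1 Reduction to a single clique

Let $f$ be a nonincreasing real function on the positive integers, so that $f(\alpha(v))$ measures the risk to $v$. For an integer $F\ge0$, let $\Lambda_f(\delta,F)$ be the maximum of $\sum_v f(\alpha(v))$ when $G=K_{\delta,\delta}$ and $|R|\le F$.

**Theorem 3.1** *(a) If $G$ is degree-balanced with minimum degree at least $\delta$ and $|R|\le F$, then*
$$\frac1n\sum_{v\in V}f(\alpha(v))\le\frac{\Lambda_f(\delta,F)}{\delta}.$$

*(b) For every $n$ divisible by $\delta$, equality holds for some $\delta$-regular $G$ and some $R$ with $|R|\le F$.*

*(c) Let $c\ge1$ and $F=c(\delta-1)$. For every $J\ge1$ there is a $\delta$-regular graph on $J\delta+c(2\delta-1)$ people, with $c$ known pairs, in which the risk averages exactly $\Lambda_f(\delta,F)/\delta$ over a set of $J\delta$ of the remaining people.*

By (c), with $J\to\infty$, the supremum of the average risk over $\delta$-regular graphs with $c$ known pairs is exactly $\Lambda_f(\delta,c(\delta-1))/\delta$. Below, *best possible* means attained in the senses of (b) and (c).

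### 3.2 Sustained attack on asymmetric regular graphs

Write $x_+=\max(x,0)$. For a fixed integer $k\ge1$, put
$$T_\delta(N)=\sum_{i=1}^{N}\big(\delta-k\lceil i/k\rceil\big)_+ .$$

**Theorem 3.2** *Let $G$ be $\delta$-regular, $|R|\le F$ and $1\le k<\delta$. Let $N^*$ be the largest $N\in\{0,\dots,\delta\}$ with $T_\delta(N)\le F$. The fraction of people with at most $k$ candidates is at most $\rho=N^*/\delta$, and this is best possible. Moreover,*
$$\rho\Big(1-\frac\rho2\Big)\le\frac{F}{\delta(\delta-k)},$$
*and $N^*=\lfloor F/(\delta-k)\rfloor$ whenever $F<k(\delta-k)$.*

The following consequence has the same form as theorem 4.1 of [1].

**Corollary 3.1** *Let $G$ be $\delta$-regular and let $c\ge1$ pairs be known. For every $\phi>0$, all but at most $cn'/\phi$ of the other $n'$ people are $(\delta-c-\phi)$-anonymous.*

This improves the earlier bound by a factor of at least $c\delta/\phi$ and removes its hypotheses on $c$ and $\phi$. The leading constant $1$ cannot be lowered. For example, when $c=1$ and $\phi=\lfloor\sqrt\delta\rfloor$, the exact fraction in theorem 3.2 is $(1+o(1))c/\phi$ as $\delta\to\infty$.

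The case $k=1$ counts people who are identified with certainty. The supplement of [1] shows that one known pair can reveal a second. By theorem 3.2, one pair can reveal a fraction approaching $1/\delta$ of the population, and no more. If $\delta\to\infty$ and $c/\delta\to\gamma\le1/2$, the worst-case fraction revealed tends to
$$1-\sqrt{1-2\gamma}.$$
For fixed $\delta$, the fraction revealed can approach $1$ if and only if $c\ge\delta/2$.

### 3.3 Probability of a successful attack

Now let the adversary pick a uniformly random target and guess its key. Theorem 4.2 of [1] assigns success probability $1/\alpha(v)$ to a target $v$, which corresponds to a uniform guess among the candidates. It obtains the bound $34c^2/(\theta^2\delta)$ for a parameter $\theta<1$.

For $F<\binom\delta2$, there is a unique way to write
$$F=(\delta-1)+(\delta-2)+\dots+(\delta-t)+r,\qquad 0\le t\le\delta-2,\quad 0\le r\le\delta-t-2 .$$
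Put
$$\Psi=t+1+\frac1{\delta-t-r}-\frac1{\delta-t}.$$
For $F\ge\binom\delta2$, put $\Psi=\delta$.

**Theorem 3.3** *Let $G$ be $\delta$-regular and $|R|\le F$. A uniform guess among the candidates of a random target succeeds with probability at most $\Psi/\delta$, and this is best possible. If $F=c(\delta-1)$, then*
$$\min(c+1,\delta)\le\Psi\le2c+1.$$
*If in addition $c\le\delta/4$, then $\Psi\le c+1+2c^2/(\delta-1)$.*

A count of candidates does not by itself limit an adversary who favors some of them. Define a *guessing rule* to be any assignment of a probability distribution on keys to each person, chosen with full knowledge of $G$ and $R$.

**Theorem 3.4** *Let $G$ be $\delta$-regular. There is a distribution $\mu$ on the perfect matchings of $G-R$ such that*
$$\frac1n\sum_{v}\max_u\Pr_{M'\sim\mu}\big[(a_v,b_u)\in M'\big]\le\frac1\delta+\frac{3|R|}{\delta^2}.$$
*Hence, if $c$ pairs are known, then for every guessing rule some perfect matching containing those pairs holds its success probability to at most $(3c+1)/\delta$.*

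Uniform guessing has the same success probability against every consistent matching. By theorem 3.3, the bound $\min(1,(3c+1)/\delta)$ is therefore optimal to within a factor of $3$.

### 3.4 Sustained attack on asymmetric graphs with adaptive anonymity

For unequal anonymity levels, the sustained-attack guarantee of [1] requires symmetry. The next theorem does not.

**Theorem 3.5** *If $G$ is degree-balanced, then*
$$\sum_{v\in V}\delta_v\big(\delta_v-\alpha(v)\big)\le2n|R| .$$
*For every $\delta$, equality holds for arbitrarily large $\delta$-regular graphs with $R\neq\emptyset$.*

Thus at most $2n|R|/(\delta L)$ people of degree at least $\delta$ lose $L$ or more candidates, however small the other people's degrees are. In a $\delta$-regular graph with $c$ known pairs, the average anonymity is at least $\delta-2c$.

## 4 Numerical values

The table gives the exact worst cases for $\delta=100$, computed from theorems 3.2 and 3.3. The last column is rounded.

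| Known pairs $c$ | Identified | At most 50 candidates | Uniform guess succeeds |
|---|---|---|---|
| 1 | 1% | 1% | 2.0% |
| 5 | 5% | 9% | 6.0% |
| 10 | 10% | 19% | 11.0% |
| 25 | 29% | 49% | 30.0% |
| 40 | 55% | 100% | 56.0% |
| 50 | 100% | 100% | 100% |

At this degree, the hypotheses of theorem 4.1 of [1] fail for $c\ge8$, and the probability bound of [1] exceeds $1$ for $c\ge2$.

## 5 Discussion

The worst case for a sustained attack is a chain of copies of one damaged clique, along which the damage repeats without weakening. Our guarantees concern fractions of the population, which is unavoidable because one known pair can identify other people. The distribution in theorem 3.4 depends on what has leaked. That theorem limits what an adversary can guarantee from the graph and the leak alone, and makes no claim about a prior fixed in advance. Its optimal constant remains open.

# Supplementary Material

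## 6 Two lemmas

Our digraphs may have loops and opposite arcs, but no parallel arcs. A digraph is *Eulerian* if in-degree equals out-degree at each vertex. It need not be connected.

Let $D$ be the digraph on $V$ with an arc $uv$ for each edge $(a_u,b_v)$ of $G$. The matching $M$ becomes a loop at every vertex, and $R$ becomes a set of non-loop arcs. The graph $G$ is degree-balanced exactly when $D$ is Eulerian.

Perfect matchings of $G-R$ correspond to covers of $V$ by disjoint cycles of $D-R$. Any one cycle extends to such a cover by adding loops. This gives the following standard fact [7, 10]:

$(\ast)$ *$\alpha(v)$ is the number of arcs of $D-R$, including the loop, from $v$ into its own strong component.*

**Unrolling.** Let $H$ be an Eulerian digraph on $V$ and let $R$ be a set of its arcs. Let $S_1,\dots,S_p$ partition $V$ into nonempty *blocks* so that no arc of $H-R$ goes to a block of larger index. The *unrolled digraph* has vertex set $V\times\mathbb Z$. For each arc $uv$ of $H$ and each $j\in\mathbb Z$, it has the arc
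$$(u,j)\to(v,j)\quad\text{if }uv\notin R,\qquad\qquad (u,j)\to(v,j-1)\quad\text{if }uv\in R.$$
Identify $V$ with $V\times\{0\}$. Define blocks for all integer indices by $S_{i+pj}=S_i\times\{j\}$, and let $s_i=|S_i|$.

Unrolling preserves in-degrees and out-degrees and creates no parallel arcs. No arc raises the block index, and every copy of an arc of $R$ lowers it.

Lay the blocks along the real line as consecutive intervals of lengths $s_i$. Let $x_i$ be the midpoint of the $i$th interval, and put $x(w)=x_i$ for $w\in S_i$. The *length* of an arc $ww'$ is $x(w)-x(w')$.

**Lemma 6.1** *In the unrolled digraph:*

1. *For every $i$, exactly $|R|$ arcs go from blocks of index at least $i$ to blocks of index less than $i$.*
2. *The arcs with tail in $V$ have total length $n|R|$.*
3. *If $U$ is a set of $\ell$ vertices in blocks of index less than $i$, then $\sum_{w\in U}(x_i-s_i/2-x(w))\ge\ell^2/2$.*

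**Proof.** (1) For $i=1$, these arcs are the copies of $R$ with tail in $V$. Passing from $i$ to $i+1$ adds the arcs entering $S_i$ and removes those leaving it. The two numbers are equal because the digraph is Eulerian.

(2) Since $x_{i+p}=x_i+n$, the total is $\sum_{uv\in H}(x(u)-x(v))+n|R|$. The sum vanishes because $H$ is Eulerian.

(3) Let $u_j=|U\cap S_{i-j}|\le s_{i-j}$. Each vertex of $U\cap S_{i-j}$ contributes at least $u_1+\dots+u_{j-1}+u_j/2$. Finally, $\sum_ju_j(u_1+\dots+u_{j-1}+u_j/2)=\ell^2/2$. ∎

**Profiles.** A *profile* is a partition of $\delta$ points into parts of sizes $m_1,m_2,\dots$, together with an integer $\beta(v)\in[1,m(v)]$ for each point $v$. Here $m(v)$ is the size of the part containing $v$. The *cost* of the profile is
$$\sum_{i<j}m_im_j+\sum_v\big(m(v)-\beta(v)\big).$$

**Lemma 6.2** *$\Lambda_f(\delta,F)$ is the maximum of $\sum_vf(\beta(v))$ over profiles of cost at most $F$.*

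**Proof.** For $G=K_{\delta,\delta}$, the digraph $D$ is complete. Given $R$, order the strong components of $D-R$ so that no arc goes upward. Use them as parts, with $\beta=\alpha$. The set $R$ contains all $\sum_{i<j}m_im_j$ upward arcs of $D$. By $(\ast)$, it also contains $m(v)-\alpha(v)$ arcs from each $v$ into its own part. So the cost is at most $|R|$.

Conversely, given a profile, order its parts. Exclude all upward arcs and, for each $v$, exactly $m(v)-\beta(v)$ non-loop arcs from $v$ into its own part. The number of excluded arcs equals the cost. Every strong component lies inside a part, so $\alpha(v)\le\beta(v)$ and $f(\alpha(v))\ge f(\beta(v))$. ∎

## 7 Proof of theorem 3.1(a)

Unroll $D$, using the suitably ordered strong components of $D-R$ as blocks. Extend $\alpha$ periodically. By $(\ast)$, each vertex $v$ has exactly $\alpha(v)$ arcs into its own block. Write $\Lambda=\Lambda_f(\delta,F)$.

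Fix $i$, and let $j\ge i$ be least such that $s_i+\dots+s_j\ge\delta$. Form a set $W$ of exactly $\delta$ vertices from all of $S_i,\dots,S_{j-1}$ and a subset of $S_j$. That subset has size $\theta s_j$ for some $\theta\in(0,1]$.

Make $W$ a profile by taking its intersections with the blocks as parts and setting $\beta(v)=\min(\alpha(v),m(v))$. Let $h(v)$ be the number of vertices of $W$ in blocks below that of $v$. There are $\delta-h(v)-m(v)$ vertices of $W$ in blocks above it. The cost of the profile is therefore
$$\sum_{v\in W}\big(\delta-h(v)-\beta(v)\big).\tag{1}$$

We claim that the term of $v$ in (1) is at most the number of arcs from $v$ to blocks of index less than $i$.

- Suppose $\beta(v)=\alpha(v)$. The vertex $v$ has at least $\delta$ outgoing arcs, and none goes upward. Exactly $\alpha(v)$ stay in its block, and at most $h(v)$ go to lower blocks of index at least $i$. The claim follows.
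- Otherwise $\beta(v)=m(v)<\alpha(v)$. Then the part of $v$ is a proper subset of its block, so it is the last part. Hence $h(v)+m(v)=\delta$, and the term is zero.

By lemma 6.1(1), the cost is at most $F$. Lemma 6.2 now gives
$$\sum_{v\in W}f(\alpha(v))\le\sum_{v\in W}f(\beta(v))\le\Lambda .$$

Put $g_l=\sum_{v\in S_l}(f(\alpha(v))-\Lambda/\delta)$. Averaging the last inequality over all choices of the subset of $S_j$ gives
$$g_i+\dots+g_{j-1}+\theta g_j\le0 .$$
If $j=i$, then $g_i\le0$. If $j>i$, the left side is a convex combination of $g_i+\dots+g_{j-1}$ and $g_i+\dots+g_j$, so one of these is nonpositive.

Thus every index $i$ starts a nonempty run of consecutive terms with nonpositive sum. Concatenating such runs shows that $g_1+\dots+g_l\le0$ for arbitrarily large $l$. The sequence $(g_l)$ has period $p$, so $g_1+\dots+g_p\le0$. This is (a). ∎

Parts (b) and (c) are proved in § 12.

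## 8 Proof of theorem 3.2 and corollary 3.1

Let $f(a)=1$ for $a\le k$ and $f(a)=0$ otherwise. By theorem 3.1, the exact bound follows once we show $\Lambda_f(\delta,F)=N^*$. By lemma 6.2, it suffices to show that the least cost of a profile with at least $N$ points satisfying $\beta\le k$ is $T_\delta(N)$.

**A profile of this cost.** Write $N=jk+r$ with $0\le r<k$. Take $j$ parts of size $k$, and put any remaining points in one last part. Give $r$ points of the last part the value $\min(k,\delta-jk)$, and set $\beta(v)=m(v)$ elsewhere. The cost is
$$\sum_{i=1}^jk(\delta-ik)+r\big(\delta-(j+1)k\big)_+=T_\delta(N).$$

**No profile is cheaper.** It is enough to prove that every partition of $\delta$ points, $N$ of which are marked, satisfies
$$\sum_{i<j}m_im_j+\sum_{v\text{ marked}}(m(v)-k)_+\ \ge\ T_\delta(N).\tag{2}$$
We use induction on $\delta$ with $k$ fixed. For $\delta\le k$ the right side is zero. We may assume that all points in parts of size at most $k$ are marked, since marking them preserves the left side and does not decrease the right side.

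Suppose some point is unmarked. Its part has size $m>k$ and contains, say, $y$ marked points. Deleting the unmarked point lowers the left side by $(\delta-m)+y\ge N$. Since $T_\delta(N)\le T_{\delta-1}(N)+N$, induction gives (2).

Suppose instead that all points are marked. Splitting a part of size $m>k$ into parts of sizes $k$ and $m-k$ replaces a contribution of $m(m-k)$ by
$$k(m-k)+(m-k)(m-2k)_+\le m(m-k).$$
So we may assume that all parts have size at most $k$. If two parts are smaller than $k$, moving a point from the smaller to the larger decreases $\sum_{i<j}m_im_j$. The minimum therefore has at most one part of size other than $k$, and it equals $T_\delta(\delta)$. This proves (2).

**The estimates.** Put $L=\delta-k$. For $N\le k$ we have $T_\delta(N)=NL$, which gives the formula for $N^*$ when $F<kL$. The inequality for $\rho$ follows from
$$T_\delta(N)\ge NL\Big(1-\frac N{2\delta}\Big)\qquad(0\le N\le\delta).\tag{3}$$

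To prove (3), again write $N=jk+r$ with $0\le r<k$. If $(j+1)k\le\delta$, direct summation gives
$$T_\delta(N)-NL\Big(1-\frac N{2\delta}\Big)=\frac k2\left(\frac{N(\delta-N)}{\delta}-\frac{r(k-r)}{k}\right).$$
This is nonnegative because $N\ge r$, $\delta-N\ge k-r$, and $xy/(x+y)$ is nondecreasing in each variable. Otherwise $\delta=jk+r'$ with $0\le r'<k$, and
$$T_\delta(N)=T_\delta(jk)=\frac{\delta L+r'(k-r')}2\ge\frac{\delta L}2\ge NL\Big(1-\frac N{2\delta}\Big).$$

**The corollary.** Let $k$ be the largest integer less than $\delta-c-\phi$. If $k<1$, there are no exceptions. Otherwise apply the theorem with $F=c(\delta-1)$. Since $0\le\rho\le1$ and $\delta-k>c+\phi$,
$$\frac\rho{1+\rho}\le\rho\Big(1-\frac\rho2\Big)\le\frac{c}{c+\phi}.$$
Hence $\rho\le c/\phi$. ∎

## 9 Proof of theorem 3.3

Take $f(a)=1/a$. By theorem 3.1, we need $\Lambda_f(\delta,F)=\Psi$. If $F\ge\binom\delta2$, the partition into singletons gives the largest possible value, $\delta$.

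Assume $F<\binom\delta2$. Among the profiles of cost at most $F$ that maximize the *value* $\sum1/\beta(v)$, choose one with the most singleton parts. Call a part *large* if it has at least two points.

First, $\beta\ge2$ on every large part. Suppose $\beta(v)=1$ in a part of size $m\ge2$. Make $v$ a singleton and cap the other values in that part at $m-1$. This does not raise the cost or lower the value, and it adds a singleton, a contradiction.

Second, a large part of size $m$ has at most one point with $\beta<m$. Suppose two of its points satisfy $2\le\beta(u)\le\beta(v)<m$. Lowering $\beta(u)$ and raising $\beta(v)$ by one preserves the cost and increases the value. So each large part has a single deficit $d\in[0,m-2]$, and its value is
$$1+\frac1{m-d}-\frac1m<\frac32 .$$

Third, there is at most one large part. Suppose there are two, with sizes $m\ge m'\ge2$ and deficits $d,d'$. The cost arising within their union is $mm'+d+d'$.

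- If $(m-2)(m'-2)+d+d'\ge1$, replace them by two singletons and one part without deficit. The new cost within the union is $2m+2m'-3\le mm'+d+d'$, and the value rises to $3$.
- Otherwise $m'=2$ and $d=d'=0$. Replace them by a singleton and one part without deficit. The new cost is $m+1\le2m$, the value stays $2$, and a singleton is added.

Both cases contradict our choice.

The partition into singletons costs more than $F$. The profile therefore has $t'$ singletons and exactly one large part, with some deficit $d$. Its cost is $(\delta-1)+\dots+(\delta-t')+d$, so $t'\le t$. If $t'<t$, its value is less than $t'+3/2<\Psi$. If $t'=t$, then $d\le r$ and its value is at most $\Psi$. The choice $(t',d)=(t,r)$ attains $\Psi$.

Now let $F=c(\delta-1)$. If $c\ge\delta/2$, then $\Psi=\delta\le2c$ and the estimates hold. If $c<\delta/2$, then $t\ge c$, so $\Psi\ge c+1$. Moreover,
$$t(\delta-1)-\binom t2+r=c(\delta-1).$$
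Since $\binom t2\le t(\delta-1)/2$, we get $t\le2c$, and $t=2c$ forces $r=0$. Thus $\Psi\le2c+1$.

If $c\le\delta/4$, then $(\delta-t)(\delta-t-r)\ge(\delta/2)\cdot2=\delta$. Therefore
$$\Psi\le t+1+\frac r{\delta-1}=c+1+\frac{\binom t2}{\delta-1}\le c+1+\frac{2c^2}{\delta-1}.\qquad∎$$

## 10 Proof of theorem 3.4

When $R$ is empty, one can choose at random among $\delta$ disjoint perfect matchings, as in [11]. In general, we first restore the Eulerian property by deleting a few more arcs. The count over three consecutive levels below resembles the one in the classical diameter bound [3].

**Lemma 10.1** *If $D$ is $\delta$-regular, then $R$ is contained in an Eulerian set $Z$ of non-loop arcs with $|Z|\le3n|R|/\delta$.*

**Proof.** The set of all non-loop arcs is Eulerian. Let $Z$ be a smallest Eulerian set of non-loop arcs containing $R$.

Form an auxiliary network on $V$. Include each non-loop arc outside $Z$ with weight $1$, and the reverse of each arc of $Z\setminus R$ with weight $-1$. A negative cycle would give a smaller $Z$, by adding its positive arcs and removing the arcs it reverses. So there is no negative cycle. Shortest-path distances from a new source, joined to every vertex with weight $0$, then give $\pi:V\to\mathbb Z$ with
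$$\pi(v)\le\pi(u)+1\quad(uv\in D-Z),\qquad\qquad\pi(v)\ge\pi(u)+1\quad(uv\in Z\setminus R).$$

Let $S_1,\dots,S_p$ be the nonempty level sets of $\pi$, in decreasing order of $\pi$. Arcs of $Z\setminus R$ strictly lower the index. Arcs of $D-Z$ lower it by at most one.

Unroll $H=(V,Z)$ with these blocks, so that every unrolled arc strictly lowers the index. Fix $1\le i\le p$. Let $z_i'$ count the unrolled arcs from $S_i$ to $S_{i-1}$, and let $z_i''$ count those from $S_i$ to still lower blocks. Put $z_i=z_i'+z_i''$. Then $\sum_{i=1}^pz_i=|Z|$, and $z_i\le|R|$ by lemma 6.1(1).

We first count the $\delta s_i$ arcs of $D$ with tail in $S_i$. Let $y_i$ be the number of arcs of $D-Z$ from $S_i$ to $S_{i-1}$, with $y_1=0$. There are no parallel arcs, so
$$y_i+z_i'\le s_is_{i-1}.$$
At most $s_i^2$ arcs of $D-Z$ lie inside $S_i$. The digraph $D-Z$ is Eulerian, so for $i<p$ it has exactly $y_{i+1}$ arcs leaving $S_1\cup\dots\cup S_i$. Hence at most $s_is_{i+1}$ of its arcs go upward from $S_i$, and for $i=p$ none do. Adding these counts and dividing by $s_i$ gives
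$$\delta\le s_{i+1}+s_i+s_{i-1}+\frac{z_i''}{s_i}.\tag{4}$$

Next let $\lambda_i$ be the total length of the unrolled arcs with tail in $S_i$. An arc into $S_{i-1}$ has length $(s_i+s_{i-1})/2$. An arc to a lower vertex $w$ has length
$$\frac{s_i}2+s_{i-1}+\Big(x_{i-1}-\frac{s_{i-1}}2-x(w)\Big).$$
Apply lemma 6.1(3), with index $i-1$, to the heads of these longer arcs separately for each tail. The Cauchy–Schwarz inequality over the $s_i$ tails then gives
$$2\lambda_i\ge z_i(s_i+s_{i-1})+z_i''\Big(s_{i-1}+\frac{z_i''}{s_i}\Big).$$
Since $s_{i-1}\ge z_i'/s_i$, the last bracket is at least $z_i/s_i$. Together with (4), this yields $2\lambda_i\ge z_i(\delta-s_{i+1})$.

Summing over $i$ and using lemma 6.1(2),
$$\delta|Z|\le2\sum_{i=1}^p\lambda_i+|R|\sum_{i=1}^ps_{i+1}=3n|R|.\qquad∎$$

Let $d_Z(v)$ be the out-degree of $v$ in $Z$, which equals its in-degree. Define a matrix $X$ by $X_{vv}=(1+d_Z(v))/\delta$, by $X_{vu}=1/\delta$ for each non-loop arc $vu$ of $D-Z$, and by zero elsewhere. It is doubly stochastic and supported on $D-R$.

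By the Birkhoff–von Neumann theorem [8], every doubly stochastic matrix is a convex combination of permutation matrices. So $X$ is the matrix of edge probabilities of a distribution $\mu$ on the perfect matchings of $G-R$. Its row maxima sum to
$$\frac{n+|Z|}\delta\le\frac n\delta+\frac{3n|R|}{\delta^2}.$$

A guessing rule succeeds on $v$ with $\mu$-probability at most the maximum of row $v$. For $R=R_C$, these maxima average at most $(3c+1)/\delta$. The rows of people covered by $C$ have maximum $1$, so the bound also holds when the target is drawn from the remaining people. For any fixed rule, some matching in the support of $\mu$ gives success probability at most the $\mu$-average. ∎

## 11 Proof of theorem 3.5

Unroll $D$ along the strong components of $D-R$. A vertex $v\in S_i$ has exactly $\ell=\delta_v-\alpha(v)$ arcs to lower blocks, and their heads are distinct. By lemma 6.1(3), their total length is at least $\ell(s_i+\ell)/2$. Since $s_i\ge\alpha(v)$, this is at least $\ell\delta_v/2$. Summing over $v\in V$ and applying lemma 6.1(2) proves the inequality. The equality cases are in § 12. ∎

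When every $\alpha(v)=1$, the inequality and convexity recover the feedback arc set bound of [5].

## 12 Appendix: graphs attaining the bounds

Let $R_0$ be a set of non-loop arcs in the complete digraph with loops on $\{1,\dots,\delta\}$. Let $\alpha_0$ be the anonymity function when $R_0$ is excluded. To prove theorem 3.1(b) and (c), choose $R_0$ attaining $\Lambda_f(\delta,F)$.

**Excluded edges.** We take a cyclic cover of the clique. Its vertices are the pairs $(u,j)$ with $1\le u\le\delta$ and $1\le j\le J$. Its arcs are:

- $(u,j)\to(v,j)$ for $uv\notin R_0$, including the loops;
- $(u,j)\to(v,j-1)$ for $uv\in R_0$ and $j\ge2$;
- the *closing arcs* $(u,1)\to(v,J)$ for $uv\in R_0$.

This digraph is $\delta$-regular and has no parallel arcs. Let $R$ be the set of closing arcs, so $|R|=|R_0|$. Once $R$ is deleted, every cycle stays in one layer. By $(\ast)$, $\alpha(u,j)=\alpha_0(u)$. This proves theorem 3.1(b).

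For equality in theorem 3.5, take instead an ordered partition of $\{1,\dots,\delta\}$ into at least two parts, and let $R_0$ consist of all upward arcs. Then $\sum_u(\delta-\alpha_0(u))=2|R_0|$. The left side in theorem 3.5 is therefore $J\delta\cdot2|R_0|=2n|R|$.

**Known pairs.** Let $F=c(\delta-1)$, and list $R_0$ as $u_ev_e$ for $1\le e\le|R_0|\le F$. Delete the closing arcs.

For each $i=1,\dots,c$, add a vertex $w_i$ with a loop, and two complete digraphs with loops, $P_i$ and $Q_i$, each on $\delta-1$ vertices. Add all arcs from $P_i$ to $w_i$ and all arcs from $w_i$ to $Q_i$. Write
$$P=\bigcup_iP_i=\{p_1,\dots,p_F\},\qquad Q=\bigcup_iQ_i=\{q_1,\dots,q_F\}.$$
Each $p_e$ now lacks one incoming arc, and each $q_e$ lacks one outgoing arc. Add:

- $(u_e,1)\to p_e$ and $q_e\to(v_e,J)$ for $e\le|R_0|$;
- $q_e\to p_e$ for $e>|R_0|$.

The result is $\delta$-regular, with a loop at every vertex and no parallel arcs. It has $J\delta+c(2\delta-1)$ vertices.

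Let the adversary know the pairs of $w_1,\dots,w_c$. Then $R_C$ consists of the arcs from these vertices to $Q$. Once $R_C$ is deleted, no arc enters $Q$ from outside and no arc leaves $P\cup\{w_1,\dots,w_c\}$. Every cycle through a layer vertex therefore stays in its layer, and again $\alpha(u,j)=\alpha_0(u)$. This proves theorem 3.1(c). ∎
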